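# Compressed sensing with diffusion priors: information-theoretic limits and coupled denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model gives access to a high-dimensional prior only through its denoisers. We ask whether this access suffices for efficient compressed sensing with the information-theoretically optimal number of measurements. We show that it does for every bounded prior, provided that several independent signals are measured together. If any isotropic linear scheme, with any decoder, reaches a mean-squared error of the order of the noise variance $\Delta$ using $m$ measurements per signal, then our polynomial-time scheme does so using $(1+\varepsilon)m$. The matrix does not depend on the prior, the denoiser need only be accurate in $L^2$, and the number of signals does not depend on the dimension. The previous instance-optimality guarantee for general priors lost a factor of order $\log(1/\Delta)$ and had no efficient algorithm. We also show that black-box decoders must lose this factor on a single signal when the matrix is independent of the prior.

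## 1 Introduction

Learned generative models are increasingly used in place of sparsity to recover signals from few measurements [1]. Diffusion models are convenient for this purpose, since one network, trained to remove Gaussian noise, can be reused across sensing problems. It is natural to ask how many measurements are lost by accessing the prior in this way.

The statistical benchmark is due to Jalal, Karmalkar, Dimakis and Price [2]. For every bounded prior, they show that posterior sampling from Gaussian measurements matches any scheme that recovers the signal to within the noise level. The price is a factor in the number of measurements that is logarithmic in the signal-to-noise ratio.

This leaves two problems: removing that factor, and decoding efficiently. Posterior sampling from learned scores is cryptographically hard in general [3]. Efficient guarantees are available for locally log-concave priors with a warm start [4] and for Bernoulli–Gaussian priors [5]. Approximate message passing (AMP) accepts more general denoisers [6–8], but it can stop far from the optimal error.

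We address both problems through three contributions.

(i) We give a scheme that measures $K$ independent signals together, and we prove finite-size state evolution inequalities for it. They hold for every measurable denoiser, with $K$ independent of the dimension.

(ii) We deduce that the scheme is instance-optimal. Its number of measurements per signal is within a factor $1+\varepsilon$ of that of any isotropic design with any decoder that reaches the noise level. The error increases by a constant factor depending on $\varepsilon$ and on the competitor's error constant.

(iii) We prove a query lower bound for each fixed $K$. It shows that measuring several signals together is necessary for a black-box scheme whose matrix is independent of the prior.

## 2 Problem setting

Let $\pi$ be any distribution on the unit ball of $\mathbb R^d$, and let $x_1,\dots,x_K$ be independent draws from it. We observe $A=(A_1,\dots,A_K)$ and

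$$
y=\sum_{i=1}^K A_ix_i+\sqrt\Delta\,\xi,\qquad \xi\sim\mathcal N(0,I_M),\quad 0<\Delta\le1 .
$$

The *design* $A$ is independent of the signals and the noise. Performance is measured by $\mathrm{MSE}=K^{-1}\sum_i\mathbb E|\hat x_i-x_i|^2$.

A design has *rate* $m$ and *anisotropy* $\chi\ge1$ if

$$
M\le mK,\qquad \frac1K\sum_i\mathbb E\,A_i^{T}A_i\preceq\chi mI_d. \tag{1}
$$

We call it *isotropic* if $\chi=1$. A matrix with i.i.d. $\mathcal N(0,1/K)$ entries is an example. Every design with $\mathbb E\|A\|_F^2\le mKd$ satisfies the second condition with $\chi=d$, even if it is tailored to $\pi$. If such a design works for every rotation of $\pi$, a random rotation turns it into an isotropic design that works for $\pi$. Isotropic designs thus account for all schemes chosen without knowing the orientation of the prior.

Our decoder knows $\pi$ only through measurable, possibly randomized, denoisers $\eta_t$, indexed by the precision $t>0$. We project their outputs onto the unit ball, which can only reduce the error. Throughout, $\mathcal E$ is any finite nonincreasing function satisfying

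$$
\mathbb E\,|\eta_t(x+Z/\sqrt t)-x|^2\le\mathcal E(t),\qquad x\sim\pi,\quad Z\sim\mathcal N(0,I_d).
$$

The decoder does not need to know $\mathcal E$.

Write $\mathrm{mmse}(t)$ for the risk of the posterior mean. We say that the denoiser has *score error* $\kappa$ if one can take $\mathcal E(t)=\mathrm{mmse}(t)+\kappa/t$. By Tweedie's formula, this follows from the usual assumption $\mathbb E|\hat s_\sigma-s_\sigma|^2\le\kappa/\sigma^2$ on the learned scores. Running times count real arithmetic operations, and logarithms are natural.

## 3 Denoising thresholds and spatial coupling

We begin by recalling the relevant thresholds. For one signal and an i.i.d. Gaussian matrix, AMP with a denoiser of risk $\mathcal E$ is described by the recursion $t\leftarrow m/(\mathcal E(t)+\Delta)$. This description was proposed for general denoisers in [6, 7], and proved asymptotically for uniformly Lipschitz ones in [8]. The recursion reaches precision $T$ when

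$$
m>\sup_{0<t\le T}\,t\,(\mathcal E(t)+\Delta). \tag{2}
$$

The optimal error is associated with a different quantity. Let $I(t)=I(x;x+Z/\sqrt t)$. The function $\mathrm{mmse}$ is continuous and nonincreasing, and $2I'=\mathrm{mmse}$ [13]. Up to normalization, the replica potential at rate $\mu$ is

$$
\Psi_\mu(t)=\int_0^t(\mathrm{mmse}(v)+\Delta)\,dv-\mu\log t. \tag{3}
$$

For i.i.d. scalar components, under suitable conditions, its global minimizer gives the asymptotic Bayes error of Gaussian sensing [14, 15]. AMP stops at its first stationary point.

Spatial coupling closes this gap for i.i.d. scalar priors [9, 10] and for sparse superposition codes [11]. Asymptotic state evolution is also available for coupled systems with regular non-separable denoisers [12]. These results do not give a polynomial-time guarantee when each component is an arbitrary high-dimensional object and its denoiser is accurate only on average.

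The rate achieved below is

$$
m^\star(T)=\sup_{0<s<T}\frac1{\log(T/s)}\int_s^T(\mathcal E(t)+\Delta)\,dt. \tag{4}
$$

It replaces the maximum in (2) by averages of the same function with respect to $d\log t$.

We use several existing techniques. Exponential power allocation and the orthogonalization of successive fits appear in the codes of Joseph and Barron [18]. Combining batches by adding the natural parameters of their Gaussian summaries is the update of Manoel et al. [19]. Gaussian conditioning is due to [20, 21], and smoothing a denoiser with extra noise appears in [7]. The proof of Theorem 2 is an area argument of the kind developed in [16, 17].

## 4 Main results

### 4.1 Coupled denoising

Fix $m>0$ and $\varepsilon\in(0,1]$, and set

$$
\delta=\frac{\varepsilon}{30},\qquad \Lambda=\frac1\delta\log\frac{10}{\delta\Delta},\qquad W=\lceil\Lambda\rceil,\qquad C=\lceil W/\delta\rceil,\qquad \alpha=\frac m{(1+\delta)^7}.
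$$

We take $K=CG$ signals, where $G$ is any integer with

$$
G\ge\Lambda^{c_0}(1/\Delta+1/m) \tag{5}
$$

and $c_0$ is a sufficiently large absolute constant. The signals are divided into groups $X_1,\dots,X_C\in\mathbb R^{Gd}$.

The measurements are divided into $B=C+W$ batches, indexed by $r=1-W,\dots,C$. Let $w_i=\delta(1-\delta)^i$ for $i\ge0$ and $w_i=0$ for $i<0$. Each measurement in batch $r$ is $\langle\phi,z_r\rangle$ plus noise of variance $\Delta$, where $\phi$ is a fresh standard Gaussian vector and

$$
z_r=\Big(\sqrt{w_{j-r}/G}\;X_j\Big)_{j=1}^C. \tag{6}
$$

Coordinates of $\phi$ with zero weight can be drawn by the decoder.

Each batch releases its information gradually, passing through the levels $p_0=0$ and $p_\ell=(1+\delta)^{\ell-1}/3$ for $\ell\ge1$. Let $L$ be the first index with $p_L\ge1/\Delta$, and put

$$
s_\ell=\sqrt{\alpha G(p_\ell-p_{\ell-1})},\qquad N=BL,\qquad b=\lceil(1+\delta)^4\alpha G\rceil,\qquad h=\Big\lfloor\frac{\delta b}{N+1}\Big\rfloor .
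$$

A batch consists of $b$ main rows, written $y_r=\Phi_rz_r+\sqrt\Delta\,\xi_r$, and $N+1$ validation blocks of $h$ rows each.

By (5), $b\le(1+\delta)^5\alpha G$. Hence $M\le(1+\delta)^2Cb\le mK$. Each batch has at most $mG$ rows and $\sum_iw_i=1$, so the design is isotropic of rate $m$.

**Algorithm 1 (Coupled denoising).** For each group, initialize $\lambda_j=0$ and $\Theta_j=\hat X_j=0$. For each batch, initialize $\ell_r=0$ and subspaces $U_r=\{0\}$, $V_r=\{0\}$. Then repeat:

1. For each $r$ with $\ell_r<L$, form $v_r$ by substituting $\hat X$ in (6). On an unused validation block, compute the least-squares estimate $\hat z_r$ of $z_r$ over $V_r+\operatorname{span}(v_r)$. Let $\hat\rho_r^2$ be the residual sum of squares divided by $h$.
2. Choose the first such $r$ with $p_{\ell_r+1}\hat\rho_r^2\le1$. If there is none, return $\hat X$.
3. Increase $\ell_r$ by one, add $v_r$ to $V_r$, and put $s=s_{\ell_r}$. Choose a unit vector $u\perp U_r$ with $\langle u,y_r-\Phi_r\hat z_r\rangle=s\hat\rho_r^2$, and add it to $U_r$. If none exists, abort and return $\hat X$.
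4. Compute $o=P_{V_r}^\perp\Phi_r^Tu+s\hat z_r$. For each $j$, writing $o_j$ for the $j$-th block of $o$, update
$$
\lambda_j\leftarrow\lambda_j+s^2w_{j-r}/G,\qquad \Theta_j\leftarrow\Theta_j+s\sqrt{w_{j-r}/G}\;o_j .
$$
5. For each $j$ with $\lambda_j>0$, put $t_j=\lambda_j/(1+\delta)$ and draw a fresh standard Gaussian $Z'_j$. Obtain $\hat X_j$ by applying $\eta_{t_j}$, signal by signal, to $\Theta_j/\lambda_j+\sqrt{\delta/\lambda_j}\,Z'_j$.

Here $P^\perp$ denotes projection onto the orthogonal complement. In step 3, $u$ exists exactly when $|P_{U_r}^\perp(y_r-\Phi_r\hat z_r)|\ge s\hat\rho_r^2$. We construct it by a fixed rule, as a combination of this projected residual and a vector orthogonal to both it and $U_r$.

There are at most $N$ updates. The algorithm therefore uses $\Lambda^{O(1)}MKd$ operations and $\Lambda^{O(1)}$ denoiser calls per signal. All calls are at precisions $t\le m/\Delta$.

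### 4.2 State evolution

At termination, let $F_j=\Delta+|\hat X_j-X_j|^2/G$ for $1\le j\le C$, and let $F_j=\Delta$ for all other integers $j$. For $r\in\mathbb Z$, define $\tau_r=\sum_jw_{j-r}F_j$, so that $\Delta\le\tau_r\le5$.

**Theorem 1 (State evolution for an arbitrary denoiser).** *With probability at least $1-\delta\Delta$, Algorithm 1 does not abort, and its final state satisfies, for $1\le j\le C$,*

$$
F_j\le(1+\delta)^2\big(\mathcal E(t_j)+\Delta\big),\qquad t_j\ge\frac m{(1+\delta)^{12}}\sum_{r\in\mathbb Z}\frac{w_{j-r}}{\tau_r}. \tag{7}
$$

*Proof.* We show that each vector $o$ is a Gaussian observation of $z_r$, up to an error whose norm is bounded independently of $d$, $m$ and $G$. Shared among $G$ signals, this error is hidden by the noise added in step 5.

Define $\theta$, $a$ and $\omega$ by

$$
10B(N+1)(L+1)^Be^{-\theta^2/2}=\delta\Delta,\qquad a=\sqrt{L+1}+\theta,\qquad \omega=a\sqrt{b/h}.
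$$

Since $1\le b/h\le2(N+1)/\delta$, we have $a\le\omega\le\Lambda^{O(1)}$. For $c_0$ large enough, (5) therefore gives

$$
h\ge256a^2L/\delta^2,\qquad 2\theta+9\omega\sqrt{N/\delta}\le\delta\sqrt{G\Delta}. \tag{8}
$$

*Conditioning.* Condition on the signals, consider one batch, and drop its index. Absorb the noise by setting $\tilde\Phi=[\Phi,\xi]$ and $\tilde z=(z,\sqrt\Delta)$, so that $y=\tilde\Phi\tilde z$. Extend all other vectors of $\mathbb R^{Kd}$ by a zero coordinate.

A subscript $\ell$ now refers to the $\ell$-th update of this batch. Write

$$
H_\ell=V_\ell+\operatorname{span}(\tilde z),\qquad \bar z_\ell=P_{V_\ell}\tilde z,\qquad \tilde z-\bar z_\ell=\rho_\ell e_\ell,\quad |e_\ell|=1 .
$$

The numbers $\rho_\ell$ are positive and nonincreasing. Let $q_0,q_1,\dots$ be the Gram–Schmidt sequence of $\tilde z,v_1,v_2,\dots$, with $q_\ell=0$ if $v_\ell\in H_{\ell-1}$.

Reveal $\tilde\Phi q_0$ at the start. At update $\ell$, reveal $\tilde\Phi q_\ell$ and then $\tilde\Phi^Tu_\ell$. Reveal the validation blocks and the decoder's randomness when they are used. This history determines the run, and each $q_\ell$ or $u_\ell$ is determined before its product is revealed.

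Orthogonal projections of a standard Gaussian matrix are independent. By induction, the unrevealed parts $P_U^\perp\tilde\Phi P_H^\perp$ of the different batches are thus, given the history, projections of independent standard Gaussian matrices. Completing each newly revealed projection with independent Gaussian coordinates gives

$$
P_{U_{\ell-1}}^\perp\tilde\Phi q_\ell=P_{U_{\ell-1}}^\perp\gamma_\ell\quad(q_\ell\ne0),\qquad P_{H_\ell}^\perp\tilde\Phi^Tu_\ell=P_{H_\ell}^\perp g_\ell, \tag{9}
$$

where $U_{-1}=U_0=\{0\}$. Each $\gamma_\ell$ and $g_\ell$ is standard Gaussian and independent of the preceding history. When $q_\ell=0$, or when update $\ell$ never occurs, draw the missing vectors independently.

The full array of these vectors, over all batches and levels, is then independent standard Gaussian, and it is independent of the signals. Define $Jv=\sum_i\langle q_i,v\rangle\gamma_i$. By (9),

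$$
P_{U_{\ell-1}}^\perp\tilde\Phi v=P_{U_{\ell-1}}^\perp Jv\qquad\text{for all }v\in H_\ell. \tag{10}
$$

*Concentration.* We use three standard bounds [22, 23]. Each one-sided inequality in them fails with probability at most $e^{-\theta^2/2}$.

- The singular values of an $n\times k$ standard Gaussian matrix, $n\ge k$, lie within $\sqrt k+\theta$ of $\sqrt n$.
- The norm of a standard Gaussian vector in $\mathbb R^n$ lies between $\sqrt{n-1}-\theta$ and $\sqrt n+\theta$.
- The average $Y$ of $G$ independent variables in $[0,4]$ satisfies $\sqrt Y\le\sqrt{\mathbb EY}+\theta/\sqrt G$. This is a form of Bernstein's inequality.

We apply at most $10B(N+1)(L+1)^B$ such inequalities in the whole proof. They hold together with probability at least $1-\delta\Delta$, and we work on this event. The first two bounds give

$$
\big||Jv|-\sqrt b\,|v|\big|\le a|v|\ \ (v\in H_\ell),\qquad |P_{H_\ell}g_\ell|\le a,\qquad \sum_{i=k+1}^L\langle u_k,\gamma_i\rangle^2\le a^2. \tag{11}
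$$

Consider next any regression in step 1, over a subspace of dimension at most $L$. Let $\bar z$ be the projection of $\tilde z$ on that subspace, and let $\rho=|\tilde z-\bar z|$. Given the history, this is a regression with standard Gaussian covariates and independent noise $\rho\zeta$, where $\zeta\sim\mathcal N(0,I_h)$.

The covariate matrix has smallest singular value at least $\sqrt h-a\ge\sqrt h/2$. The projection of $\zeta$ on its range has norm at most $a$, and the remaining component has norm within $a$ of $\sqrt h$. Consequently,

$$
|\hat z-\bar z|\le2a\rho/\sqrt h,\qquad |\hat\rho-\rho|\le a\rho/\sqrt h. \tag{12}
$$

In particular, $\hat\rho$ and $\rho$ agree within a factor $1+\delta$.

*One update.* If update $\ell$ is selected, then $p_\ell\hat\rho_\ell^2\le1$, and so

$$
\rho_\ell\Big(\sum_{k\le\ell}s_k^2\Big)^{1/2}=\rho_\ell\sqrt{\alpha Gp_\ell}\le(1+\delta)\sqrt{\alpha G}\le\frac{\sqrt b}{1+\delta}. \tag{13}
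$$

Thus $s_\ell\rho_\ell\le\sqrt b$. Together with (10)–(12), this gives

$$
\big|P_{U_{\ell-1}}^\perp(y-\Phi\hat z_\ell)-\rho_\ell P_{U_{\ell-1}}^\perp Je_\ell\big|\le3\omega\rho_\ell,\qquad s_\ell|\hat\rho_\ell^2-\rho_\ell^2|\le3\omega\rho_\ell. \tag{14}
$$

Whenever $u_\ell$ exists, put $\beta_\ell=\langle u_\ell,Je_\ell\rangle=\langle u_\ell,\tilde\Phi e_\ell\rangle$. The equation defining $u_\ell$ and (14) imply

$$
|\beta_\ell-s_\ell\rho_\ell|\le6\omega. \tag{15}
$$

We now check that $u_\ell$ exists. For $k<\ell$, the vector $e_\ell$ is orthogonal to $V_k$, and $\langle e_\ell,e_k\rangle=\rho_\ell/\rho_k$. Its projection on $H_k$ is therefore $(\rho_\ell/\rho_k)e_k$. Using (11), and (15) at step $k$, we obtain

$$
|\langle u_k,Je_\ell\rangle|\le\frac{\rho_\ell}{\rho_k}|\beta_k|+\Big|\sum_{i>k}\langle q_i,e_\ell\rangle\langle u_k,\gamma_i\rangle\Big|\le s_k\rho_\ell+7\omega .
$$

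If $u_\ell$ did not exist, (14) would also give $|P_{U_{\ell-1}}^\perp Je_\ell|\le s_\ell\rho_\ell+6\omega$. Summing the squares of these orthogonal components and applying (13) would yield

$$
\sqrt b-a\le|Je_\ell|\le\frac{\sqrt b}{1+\delta}+7\omega\sqrt L .
$$

This is impossible, because $a+7\omega\sqrt L\le8\omega\sqrt L\le\delta\sqrt b/2$ by (8). The algorithm therefore does not abort.

Finally, (9) gives $P_{V_\ell}^\perp\tilde\Phi^Tu_\ell=\beta_\ell e_\ell+P_{H_\ell}^\perp g_\ell$. Hence $o$ consists of the first $Kd$ coordinates of

$$
s_\ell\tilde z+g_\ell+\Big[(\beta_\ell-s_\ell\rho_\ell)e_\ell+s_\ell(\hat z_\ell-\bar z_\ell)-P_{H_\ell}g_\ell\Big]. \tag{16}
$$

The bracket has norm at most $6\omega+2\omega+a\le9\omega$.

*Denoising.* Sum (16) over the updates, with the weights of step 4. By Cauchy–Schwarz,

$$
\frac{\Theta_j}{\lambda_j}=X_j+\frac{Z_j+R_j}{\sqrt{\lambda_j}},\qquad |R_j|\le9\omega\sqrt N,
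$$

where, restoring the batch index,

$$
Z_j=\lambda_j^{-1/2}\sum_r\sum_{k\le\ell_r}s_k\sqrt{w_{j-r}/G}\;(g_{r,k})_j .
$$

For each fixed level vector $(\ell_r)_r$ with $\lambda_j>0$, the number $\lambda_j$ is deterministic, and $Z_j$ is standard Gaussian and independent of $X_j$. Define

$$
f(x,z)=\mathbb E\,\Big|\eta_{t_j}\Big(x+\frac{z+\sqrt\delta\,Z'}{\sqrt{\lambda_j}}\Big)-x\Big|^2\in[0,4],
$$

where the expectation is over $Z'$ and the randomness of the denoiser. For $x\sim\pi$ and an independent standard Gaussian $Z$, we have $\mathbb Ef(x,Z)\le\mathcal E(t_j)$.

Let $n_z$ be the density of $\mathcal N(z,\delta I_d)$. The loss is at most $4$, so the triangle inequality in $L^2$ gives

$$
\big|\sqrt{f(x,z)}-\sqrt{f(x,z')}\big|\le2\|\sqrt{n_z}-\sqrt{n_{z'}}\|_2=2\sqrt{2-2e^{-|z-z'|^2/(8\delta)}}\le\frac{|z-z'|}{\sqrt\delta}.
$$

Apply Bernstein's inequality to the average of $f$ over the $G$ components of $(X_j,Z_j)$, for every $j$ and each of the at most $(L+1)^B$ level vectors. By the last display and Minkowski's inequality, replacing $Z_j$ by $Z_j+R_j$ increases the square root of this average by at most $|R_j|/\sqrt{\delta G}$.

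Apply Bernstein's inequality again, conditionally on the history, to the actual losses in each execution of step 5. We obtain

$$
\frac{|\hat X_j-X_j|}{\sqrt G}\le\sqrt{\mathcal E(t_j)}+\frac{2\theta+9\omega\sqrt{N/\delta}}{\sqrt G}\le\sqrt{\mathcal E(t_j)}+\delta\sqrt\Delta .
$$

Squaring gives the first inequality in (7), provided that $\lambda_j>0$ at termination. The next step shows this as well.

*Stopping.* Consider a batch with $\ell_r<L$ in the last round. Its regression subspace contains both $v_r$ and $0$, so $\rho_r^2\le\min(\tau_r,2)$. Since $p_{\ell_r+1}\hat\rho_r^2>1$ and $p_1=1/3$, we have $\ell_r\ge1$ and

$$
p_{\ell_r}\ge(1+\delta)^{-3}/\tau_r .
$$

This bound also holds when $\ell_r=L$. As $\lambda_j=\alpha\sum_rw_{j-r}p_{\ell_r}$, it follows that

$$
t_j\ge\alpha(1+\delta)^{-4}\sum_{r\ge1-W}w_{j-r}/\tau_r .
$$

The terms with $r\le-W$ sum to at most $e^{-\delta W}/\Delta\le\delta/10$, while the displayed sum is at least $1/10$. Extending the sum to $\mathbb Z$ thus costs a factor at most $1+\delta$. This proves the second inequality in (7). ∎

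### 4.3 Achievable rate

The inequalities (7) describe any state at which the algorithm can stop. Above the rate (4), every such state has small error.

**Theorem 2 (Recovery at the averaged threshold).** *For every prior on the unit ball, every denoiser, and every $T>0$ with $m\ge(1+\varepsilon)m^\star(T)$, Algorithm 1 satisfies*

$$
\mathrm{MSE}+\Delta\le(1+\varepsilon)\big(\mathcal E(T)+\Delta\big).
$$

*Proof.* Assume (7), and put $\varphi(t)=(1+\delta)^2(\mathcal E(t)+\Delta)$. Let $F_-=\varphi(T)$, and suppose that $F_+=\max_jF_j>F_-$. Define

$$
\bar F_j=\max\Big(F_-,\max_{i\le j}F_i\Big),\qquad \bar\tau_r=\sum_jw_{j-r}\bar F_j,\qquad S=\sum_{j=1}^Ct_j(\bar F_j-\bar F_{j-1}).
$$

We bound $S$ in two ways.

The sequence $\bar\tau_r$ is nondecreasing, has limits $F_-$ and $F_+$, and dominates $\tau_r$. The form of the weights gives

$$
\bar\tau_{r-1}\ge(1-\delta)\bar\tau_r,\qquad \bar\tau_r-\bar\tau_{r-1}=\sum_jw_{j-r}(\bar F_j-\bar F_{j-1}).
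$$

By the second inequality in (7),

$$
S\ge\frac m{(1+\delta)^{12}}\sum_r\frac{\bar\tau_r-\bar\tau_{r-1}}{\bar\tau_r}\ge\frac{(1-\delta)m}{(1+\delta)^{12}}\sum_r\frac{\bar\tau_r-\bar\tau_{r-1}}{\bar\tau_{r-1}}\ge\frac{(1-\delta)m}{(1+\delta)^{12}}\log\frac{F_+}{F_-}.
$$

On the other hand, $S$ is the total area of the disjoint rectangles $(0,t_j]\times(\bar F_{j-1},\bar F_j]$. For a nonempty rectangle, $\varphi(T)<\bar F_j=F_j\le\varphi(t_j)$. All the rectangles therefore lie in

$$
\{(t,F):0<t<T,\ F_-<F\le\min(\varphi(t),F_+)\}.
$$

Split this region at $s=TF_-/F_+$. Then

$$
S\le s(F_+-F_-)+\int_s^T(\varphi(t)-F_-)\,dt=\int_s^T\varphi(t)\,dt\le(1+\delta)^2m^\star(T)\log\frac{F_+}{F_-}.
$$

The two bounds contradict each other, since $(1+\delta)^{14}/(1-\delta)<1+\varepsilon$. Thus $F_j\le\varphi(T)$ for every $j$.

The event on which (7) fails contributes at most $4\delta\Delta$ to the MSE. The result follows from $(1+\delta)^2+4\delta\le1+\varepsilon$. ∎

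Let us specialize to a denoiser with score error $\kappa$. For $\mu>0$, let $T$ be a global minimizer of (3). It exists because $\Psi_\mu$ diverges at zero and at infinity. Stationarity gives

$$
Q:=1+\frac{\mathrm{mmse}(T)}\Delta=\frac\mu{\Delta T}.
$$

The inequalities $\Psi_\mu(T)\le\Psi_\mu(s)$ for $s<T$ imply $m^\star(T)\le\mu+\kappa$. Theorem 2 then shows that

$$
m=(1+\varepsilon)(\mu+\kappa)\quad\Longrightarrow\quad\mathrm{MSE}+\Delta\le\frac m\mu\,Q\Delta. \tag{17}
$$

The algorithm thus reaches the error associated with the global minimum of the replica potential. An inexact score costs about $\kappa$ additional measurements per signal.

### 4.4 Instance optimality

We now compare with arbitrary designs and decoders. The comparison does not assume the validity of the replica formula.

**Theorem 3 (Instance optimality in polynomial time).** *Suppose that, for some number of signals, a design of rate $m_0$ and anisotropy $\chi$, together with an arbitrary decoder, achieves $\mathrm{MSE}\le c\Delta$ on $\pi$. Given a denoiser with score error at most $\varepsilon m_0$, Algorithm 1 at rate $m=(1+\varepsilon)(1+2\varepsilon)m_0$ achieves*

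$$
\mathrm{MSE}\le3\,\chi^{1/\varepsilon}\big(e(1+c)\big)^{1+1/\varepsilon}\Delta .
$$

*Proof.* Let the competing scheme use $K'$ signals, collected in $X$, and let $(A,y)$ be its data. Introduce $Y_t=tX+\mathsf B_t$, where $\mathsf B$ is an independent Brownian motion. For $s<t$, the identity $2I'=\mathrm{mmse}$ and the chain rule give

$$
K'\int_s^t\mathrm{mmse}(v)\,dv=2I(X;Y_t\mid Y_s)\le2I(X;y\mid Y_s,A)+2I(X;Y_t\mid Y_s,y,A).
$$

Given $Y_s$, the signals are independent, and $A$ is independent of them. By (1),

$$
\mathbb E\operatorname{tr}\operatorname{Cov}(AX\mid Y_s,A)\le\chi m_0K'\,\mathrm{mmse}(s).
$$

The Gaussian maximum-entropy bound, Jensen's inequality and $M\le m_0K'$ bound the first term by $m_0K'\log(1+\chi\,\mathrm{mmse}(s)/\Delta)$.

The increment $Y_t-Y_s$ is a fresh Gaussian observation of precision $t-s$. The second term is therefore at most $(t-s)\,\mathbb E\operatorname{tr}\operatorname{Cov}(X\mid Y_s,y,A)\le(t-s)K'c\Delta$. Thus

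$$
\int_s^t\mathrm{mmse}(v)\,dv\le m_0\log\Big(1+\frac{\chi\,\mathrm{mmse}(s)}\Delta\Big)+(t-s)c\Delta. \tag{18}
$$

Take $\mu=(1+\varepsilon)m_0$ and $\kappa=\varepsilon m_0$ in (17), so that $m/\mu\le3$. If $Q\le1+c$, we are done. Otherwise $t=\mu/((1+c)\Delta)$ exceeds $T$. Minimality of $T$ and (18) give

$$
\mu\log\frac Q{1+c}=\mu\log\frac tT\le\int_T^t(\mathrm{mmse}(v)+\Delta)\,dv\le m_0\log(\chi Q)+\mu .
$$

Rearranging, $\varepsilon\log Q\le\log\chi+(1+\varepsilon)\log(e(1+c))$. Substituting this in (17) proves the claim. ∎

For isotropic competitors, the error constant is independent of $\pi$, $d$ and $\Delta$. Compared with [2], the logarithmic factor in the rate becomes $1+O(\varepsilon)$, and decoding takes polynomial time. The settings differ in two respects. Our guarantee is amortized over several signals, and it is stated in mean square, whereas [2] gives a guarantee in probability for one signal.

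## 5 Performance and phase transitions

### 5.1 Rates in terms of entropy

The guarantee also has an explicit form that requires no competitor.

**Theorem 4 (Recovery at the Shannon rate).** *For every $\mu>0$ and every denoiser with score error $\kappa$, Algorithm 1 at rate $m=(1+\varepsilon)(\mu+\kappa)$ satisfies*

$$
\mathrm{MSE}+\Delta\le\frac m\mu\,\Delta\exp\Big(\frac{2I(\mu/\Delta)}\mu\Big).
$$

*Proof.* Use $T$ and $Q$ from (17), and let $t=\mu/\Delta=QT$. Monotonicity of $\mathrm{mmse}$ and minimality of $T$ give, respectively,

$$
\int_0^T\mathrm{mmse}\ge T\,\mathrm{mmse}(T)=\mu(1-1/Q),\qquad \int_T^t\mathrm{mmse}\ge\mu\log Q-\mu(1-1/Q).
$$

Adding them yields $2I(t)\ge\mu\log Q$. Now apply (17). ∎

A prior of entropy $H$ has $I(t)\le H$. With its exact denoiser, $(1+\varepsilon)\,2H/\log(1+D/\Delta)$ measurements per signal therefore give $\mathrm{MSE}\le D+\varepsilon(D+\Delta)$.

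Theorem 4 also shows that the factor $1/\Delta$ in (5) is necessary. Fix $R\ge1$ and $\Delta\le1/R$. Let $x$ be uniform on the unit sphere with probability $R\Delta$, and zero otherwise. Then

$$
I(t)\le\log2+\tfrac12R\Delta d\log(1+t/d).
$$

For large $d$, taking $\mu=R^2\Delta d$ and $\varepsilon=1$ gives $\mathrm{MSE}\le6\Delta$ at rate $2R^2\Delta d$, whatever the value of $R$.

In contrast, a design with $M\le d/2$ has $\mathrm{MSE}\ge R\Delta/2$, because the component of $x_i$ in the kernel of $A_i$ has conditional mean zero. Taking $R$ to be a large constant, any scheme that is instance-optimal within constant factors in rate and error needs $K=\Omega(1/\Delta)$.

### 5.2 The computational threshold for few signals

The preceding obstruction is statistical. There is also a computational one. We prove it with a random codebook, a type of prior also used for score-query lower bounds in [24].

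Fix $K$, $\Delta$ and $\varepsilon\in(0,1)$. Let $d,k\to\infty$ with $\log d=o(k)$ and $k=o(d)$. Let $\pi$ be uniform on $\lceil e^k\rceil$ independent uniform points of the unit sphere. On any query $(t,v)$, the oracle returns the exact posterior mean plus independent $\mathcal N(0,e^{-\varepsilon k/3}I_d)$ noise.

**Theorem 5 (Query lower bound for $K$ signals).** *Let $A$ be independent of the codebook, with $\|A\|_F^2\le(1+o(1))Md$ with probability $1-o(1)$. Suppose that*

$$
M\le\frac{2(1-\varepsilon)k}{1-(1+1/\Delta)^{-1/K}}.
$$

*Then every decoder that sees $(A,y)$ and makes at most $e^{\varepsilon^2k/400}$ oracle calls has $\max_i|\hat x_i-x_i|>1/2$ with probability $1-o(1)$.*

*Proof.* Condition on an $A$ satisfying the norm bound, and on the signals being distinct codewords. These events have probability $1-o(1)$. The signals are then independent and uniform on the sphere, and independent of the other codewords. Note that $M=O(k)$.

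Put $\nu=\sqrt{(2-\varepsilon)k/d}$, and say that a query $v$ *hits* $i$ if $\langle x_i,v\rangle>\nu|v|$. Count the outputs as $K$ further queries. A successful decoder hits every index.

A spherical cap $\{c:\langle c,u\rangle\ge\nu+1/d\}$ has measure $e^{-(1-\varepsilon/2+o(1))k}$. Apply Chernoff's bound over a $1/d$-net of at most $(3d)^d$ directions. With probability $1-o(1)$, every unit $u$ has at least $e^{\varepsilon k/3}$ non-signal codewords with $\langle c,u\rangle\ge\nu$. Posterior weights are proportional to $e^{t\langle c,v\rangle}$, so a signal that is not hit has weight at most $e^{-\varepsilon k/3}$.

For $S\subseteq\{1,\dots,K\}$, define the *$S$-run* by giving the decoder the same $y$ but deleting the signals in $S$ from the oracle's codebook. On a query that hits no index of $S$, this changes the posterior mean by at most $2Ke^{-\varepsilon k/3}$. It changes the law of the answer by at most $Ke^{-\varepsilon k/6}$ in total variation. We can therefore couple the two runs so that, with probability $1-o(1)$, their queries agree up to and including the first hit in $S$.

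Let $d'=d-M-2$ and $\Sigma_i=A_iA_i^T/d'$. For $i\in S$, define

$$
t(i,S)=\operatorname{tr}\Big[\Sigma_i\Big(\Delta I+\sum_{l\in S}\Sigma_l\Big)^{-1}\Big].
$$

We claim that if $t(i,S)\le(2-2\varepsilon+o(1))k$, then the $S$-run hits $i$ with probability $o(1)$.

Let $x'_l$ be the projection of $x_l$ on an $M$-dimensional subspace containing the rows of $A_l$. Its density is

$$
\frac{\Gamma(d/2)}{\pi^{M/2}\Gamma((d-M)/2)}(1-|x'|^2)_+^{d'/2}.
$$

This is at most $(d/d')^{M/2}=e^{o(k)}$ times the density of $\mathcal N(0,I_M/d')$. We may thus replace $(x'_l)_{l\in S}$ by these Gaussians, at the cost of a factor $e^{o(k)}$ in probabilities.

After this replacement, given $y$ and the signals outside $S$, the vector $x'_i$ is Gaussian with covariance at most $I/d'$. Its conditional mean is itself a centered Gaussian vector, whose covariance is at most $I/d'$ and has trace $t(i,S)/d'$.

Let $u$ be the direction of a given query of the $S$-run, and put $a=\varepsilon\sqrt k/10$. Gaussian concentration gives

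$$
\langle x'_i,u\rangle\le\big(\sqrt{t(i,S)}+2a\big)/\sqrt{d'}
$$

except with probability $2e^{-a^2/2+o(k)}$ under the original law.

Given $x'_i$ and $u$, the vector $x_i-x'_i$ is uniform on a sphere of radius at most one in dimension $d-M$. Hence $\langle x_i-x'_i,u\rangle\le a/\sqrt{d'}$ except with probability $e^{-a^2/2}$. Since $\sqrt{2-\varepsilon}-\sqrt{2-2\varepsilon}>0.35\varepsilon$, the two bounds sum to less than $\nu$ for large $d$. A union bound over the queries proves the claim.

Suppose now that every index is hit. Relabel the indices in order of first hit, breaking ties arbitrarily. Put $S_j=\{j,\dots,K\}$ and $\Omega_j=\Delta I+\sum_{l\ge j}\Sigma_l$. The arithmetic–geometric mean inequality gives

$$
t(j,S_j)=M-\operatorname{tr}(\Omega_{j+1}\Omega_j^{-1})\le M\Big[1-\Big(\frac{\det\Omega_{j+1}}{\det\Omega_j}\Big)^{1/M}\Big].
$$

The product of these $K$ determinant ratios, each raised to the power $1/M$, equals

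$$
\frac\Delta{(\det\Omega_1)^{1/M}}\ge\frac{\Delta}{\operatorname{tr}\Omega_1/M}\ge\frac{\Delta}{1+\Delta+o(1)} .
$$

Some $j$ therefore has $t(j,S_j)\le(2-2\varepsilon+o(1))k$. The first query that hits $S_j$ hits $j$. By the coupling and the claim, this has probability $o(1)$ for each of the finitely many possible pairs $(j,S_j)$. ∎

For $K=1$, the theorem requires about $2k(1+\Delta)$ measurements, however small the noise. Now apply Theorem 4 to the same prior and oracle, with $\mu=3k/\log(1/\Delta)$ and slack $1/4$. The score error tends to zero on the precisions used. Joint sensing then gives $\mathrm{MSE}\le2\Delta^{1/3}$ with at most $4k/\log(1/\Delta)$ measurements per signal. The gain from joint sensing is thus of order $\log(1/\Delta)$.

More generally, write $\mathcal C=\log(1+1/\Delta)$. Since $1/(1-e^{-v})\ge1/v+1/2$, the threshold in Theorem 5 is at least $(2k/\mathcal C)(1+\mathcal C/(2K))$ per signal. Coming within a factor $1+\varepsilon$ of the Shannon rate requires $K\ge\mathcal C/(2\varepsilon)$.

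## 6 Conclusion

An $L^2$-accurate diffusion model suffices for polynomial-time stable recovery at the information-theoretic rate of isotropic sensing, for every bounded prior, when signals are measured jointly. The number of signals used has the optimal dependence on the noise up to logarithms. We have not optimized the power of $\Lambda$ in (5), and the error constant in Theorem 3 is exponential in $1/\varepsilon$. Improving these dependences, and treating dependent signals or structured matrices, remain open.
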